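# CONVERSE DUNFORD-PETTIS THEOREMS AND A DICHOTOMY IN SET-VALUED INTEGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a separable Banach space and $\mu$ Lebesgue measure on $[0,1]$. We prove two converses to the tightness criterion for weak compactness of integrable functions and of integrably bounded multifunctions with convex weakly compact values. First, the family of all such maps whose laws lie in a given convex set is relatively weakly compact if and only if it is uniformly integrable and each of its sequences has a weakly tight subsequence. Second, if $E$ is weakly sequentially complete, then either every weakly convergent sequence has a $cwk(E)$-tight subsequence, or weak compactness in $L^1_E(\mu)$ is complete coanalytic, so that no Borel criterion describes it. When $E$ is strongly weakly compactly generated, the first alternative is equivalent to Fatou's lemma for weakly convergent sequences, and to strong weak compact generation of $L^1_E(\mu)$.

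*2020 Mathematics Subject Classification.* 46E40, 46B50, 28B20, 03E15.

*Key words and phrases.* Coanalytic set, Fatou lemma, law invariance, multifunction, tight, uniformly integrable, weak compactness.

## 1. Introduction

Let $E$ be a separable Banach space and $\mu$ Lebesgue measure on $[0,1]$. A uniformly integrable subset of $L^1_E(\mu)$ is relatively weakly compact as soon as its members take their values, with probability close to one, in a common weakly compact set. This goes back to Diestel [9], and the weakly compact set may depend on $\omega$ [2]. Castaing and Saadoune [7] call the latter condition $cwk(E)$-tightness. They derive from it weak compactness, Komlós and Fatou theorems in the space $\mathcal L^1_{cwk(E)}(\mu)$ of multifunctions.

Diestel's condition is not necessary [4], even for separable Schur spaces [19]. The characterization of Ülger and Diestel-Ruess-Schachermayer [22, 11], like condition $(T_a)$ of [7], concerns unspecified convex combinations of the given sequence. This leaves two questions. Which compactness property does tightness express? And when tightness is not necessary, can another explicit condition take its place?

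In Section 3 we prove a selection theorem for analytic families of sequences (Theorem 3.1), which turns a lack of tightness into a random subsequence with controlled marginals. In Section 4 we answer the first question in every separable Banach space (Theorem 4.1):

(A) *The family of all multifunctions whose laws lie in a given convex set is relatively weakly compact if and only if it is uniformly integrable and each of its sequences has a subsequence satisfying Diestel's condition.*

Neither the convexity nor the passage to a subsequence can be omitted (Examples 4.3-4.4). Section 5 contains the main result (Theorem 5.2), a negative answer to the second question:

(B) *If $E$ is weakly sequentially complete, then either every weakly convergent sequence in $\mathcal L^1_{cwk(E)}(\mu)$ has a $cwk(E)$-tight subsequence, or the relatively weakly compact sequences of $L^1_E(\mu)$ form a complete coanalytic set.*

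So for these spaces, the existence of any Borel criterion for functions forces the tightness criterion to be exact along subsequences, even for multifunctions. Weak sequential completeness is necessary for the first alternative.

In Section 6 we treat strongly weakly compactly generated (SWCG) spaces. Schlüchtermann and Wheeler [20] asked whether this property passes from $E$ to $L^1_E(\mu)$. It does when Diestel's condition is necessary [18], and Ma [16] has recently given a counterexample with a Schur space. We prove that the sufficient condition of [18] is also necessary, and that for separable SWCG spaces it is equivalent to Fatou's lemma for weakly convergent sequences (Theorem 6.2, Corollary 6.3). Related descriptive set theory of weakly compact sets can be found in [3].

## 2. Notations and terminology

Unless otherwise stated, $E$ is a real separable Banach space with closed unit ball $\overline B_E$. We write $\mathbb N=\{1,2,\dots\}$ and $\Omega=[0,1]$. Every standard probability space is the image of $(\Omega,\mu)$ under a Borel map, and composition with this map preserves joint laws and $L^1$ norms. We may therefore construct random elements on any standard probability space.

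We follow the notation of [7]. Thus $cwk(E)$ is the set of nonempty convex weakly compact subsets of $E$, and $\delta^*(\cdot,K)$ is the support function of $K$. The set $w\text{-}ls\,K_n$ consists of the weak limits of sequences $x_j\in K_{n_j}$ with $n_1<n_2<\cdots$. The space $\mathcal L^1_{cwk(E)}(\mu)$ consists of the measurable $X:\Omega\to cwk(E)$ for which $|X|:=\sup_{x\in X}\|x\|$ is integrable. The set of integrable selections of $X$ is $\mathcal S^1_X$. Functions are identified with singleton-valued multifunctions.

Given a sequence $(X_n)$, we always fix Castaing representations [8]
$$X_n(\omega)=\mathrm{cl}\{u_{n,k}(\omega):k\in\mathbb N\}.$$
After a change on a null set, the $u_{n,k}$ are Borel.

We say that $(X_n)$ *converges weakly* to $X\in\mathcal L^1_{cwk(E)}(\mu)$ if $\int\delta^*(h,X_n)\,d\mu\to\int\delta^*(h,X)\,d\mu$ for every bounded weak\* measurable $h:\Omega\to E^*$, that is, for every $h\in L^1_E(\mu)^*$. The limit is unique a.e. A family $\mathcal H\subset\mathcal L^1_{cwk(E)}(\mu)$ is

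- *relatively weakly compact* if each sequence in $\mathcal H$ has a weakly convergent subsequence;
- *uniformly integrable* if $\{|X|:X\in\mathcal H\}$ is;
- *$cwk(E)$-tight* if for each $\varepsilon>0$ there is a measurable $\Gamma:\Omega\to cwk(E)$ with $\mu(X\not\subset\Gamma)\le\varepsilon$ for all $X\in\mathcal H$;
- *strictly tight* if $\Gamma$ can be chosen constant. This is Diestel's condition.

A sequence $(x_i)$ is a *James sequence* if
$$\inf_k d\big(co\{x_i:i\le k\},\,co\{x_i:i>k\}\big)>0.$$
This property passes to subsequences, and it prevents any sequence $y_n\in co\{x_i:i\ge n\}$ from converging in norm. An *$\ell^1$-sequence* is a bounded sequence such that $\|\sum a_ix_i\|\ge\theta\sum|a_i|$ for some $\theta>0$ and all finitely supported $(a_i)$.

We use the following known results.

**(F1)** For $X\in\mathcal L^1_{cwk(E)}(\mu)$, the set $\mathcal S^1_X$ is convex and weakly compact, with support function $h\mapsto\int\delta^*(h,X)\,d\mu$ [8, 9, 11]. We also apply this to constant multifunctions with values in $L^1_E(\mu)$, using $L^1_{L^1_E(\mu)}(P)=L^1_E(P\otimes\mu)$.

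**(F2)** A uniformly integrable $cwk(E)$-tight sequence $(X_n)$ has a subsequence converging weakly to some $X$ with $X(\omega)\subset\overline{co}\,[w\text{-}ls\,X_n(\omega)]$ a.e. [7, Theorems 6.1-6.2]. (The proofs there rest on pointwise convergence for all $x^*\in E^*$, so they cover weak\* measurable $h$.)

**(F3)** A set is relatively weakly compact if, for each $\varepsilon>0$, it lies within distance $\varepsilon$ of a weakly compact set (Grothendieck; see [10]).

**(F4)** A set is relatively weakly compact if and only if it contains no James sequence [13]. (An unbounded set contains one, because some functional is unbounded on it.) In a weakly sequentially complete space, a bounded set is relatively weakly compact if and only if it contains no $\ell^1$-sequence (Rosenthal; see [10]).

**(F5)** If $E$ is weakly sequentially complete, so is $L^1_E(\mu)$ [21].

For a separable Banach space $F$, let $\mathcal W(F)$ be the set of sequences with relatively weakly compact range. By (F4) it is a coanalytic subset of the Polish space $F^{\mathbb N}$. A complete coanalytic set is not analytic, hence not Borel [14].

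**Lemma 2.1.** *If $\mathcal H\subset\mathcal L^1_{cwk(E)}(\mu)$ is relatively weakly compact, then $\bigcup_{X\in\mathcal H}\mathcal S^1_X$ is relatively weakly compact in $L^1_E(\mu)$, and $\mathcal H$ is uniformly integrable.*

*Proof.* Let $u_n\in\mathcal S^1_{X_n}$ with $X_n\in\mathcal H$. We may assume that $X_n\to X$ weakly. Then $\limsup_n\langle h,u_n\rangle\le\delta^*(h,\mathcal S^1_X)$ for every $h$. Hence $(u_n)$ is bounded, and by (F1) its weak\* cluster points in the bidual lie in $\mathcal S^1_X$. Eberlein's theorem gives the first assertion.

Relatively weakly compact subsets of $L^1_E(\mu)$ are uniformly integrable [12, p. 104], and each $X$ has a selection $u$ with $\|u\|\ge|X|-1$. This gives the second. □

## 3. Random subsequences in analytic families

Put $Y=\mathbb N\times\Omega$. For $B\subset Y$, put $B_n=\{\omega:(n,\omega)\in B\}$. The coordinates of $Y^{\mathbb N}$ are written $\eta_j=(N_j,\omega_j)$.

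The next result is the tool for both converses. Its proof follows the scheme of Choquet's capacitability theorem. The use of Mazur's lemma and the final duality are in the spirit of the duality between moduli and measures [1] and of the marginal problem [15].

**Theorem 3.1.** *Suppose that $\mathcal C\subset Y^{\mathbb N}$ is an analytic set of sequences $((n_i,\omega_i))_i$ with $n_1<n_2<\cdots$, and that $\mathcal C$ contains all subsequences of its members. Then at least one of the following holds:*

(a) *There is an infinite $M\subset\mathbb N$ such that, for each $\varepsilon>0$, some Borel set $B\subset Y$ satisfies $\sup_{n\in M}\mu(B_n)\le\varepsilon$ and contains all but finitely many terms of each member of $\mathcal C$.*

(b) *There are a Borel probability $P$ carried by $\mathcal C$, a constant $C>1$ and finitely supported probabilities $\lambda_j$ on $\mathbb N$ such that the law $P_j$ of $\eta_j$ under $P$ satisfies $P_j\le C\,\lambda_j\otimes\mu$ for every $j$.*

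*Proof.* We may assume $\mathcal C\neq\emptyset$. Let $z\mapsto(y_i(z))_i$ be a continuous map of $\mathbb N^{\mathbb N}$ onto $\mathcal C$. For a Borel function $f\ge0$ on $Y$ and $I\subset\mathbb N$, put
$$\mu_n(f)=\int f(n,\omega)\,\mu(d\omega),\qquad c_I(f)=\sup_{n\in I}\mu_n(f).$$
If $f\le1$, put also
$$[f]_I(z)=\inf\{f(y_i(z)):y_i(z)\in I\times\Omega\},\qquad [f]_\infty(z)=\liminf_i f(y_i(z)),$$
with $\inf\emptyset=1$. Both expressions are increasing and concave in $f$, and $[f]_I$ decreases as $I$ grows.

A *state of length $j\ge0$* consists of positive integers $a_1,\dots,a_j$, integers $0=b_0<b_1<\dots<b_j$ and an infinite set $M\subset\mathbb N$. Write $I_l$ for the integer interval $(b_{l-1},b_l]$, and $Z_j=\{z:z_l\le a_l\text{ for }l\le j\}$. A *cover* of the state is a tuple $(f_1,\dots,f_j,f)$ of Borel functions $Y\to[0,1]$ such that
$$\sum_{l\le j}[f_l]_{I_l}+[f]_\infty\ge1\quad\text{on }Z_j.$$
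Its *cost* is $\sum_{l\le j}c_{I_l}(f_l)+\liminf_{n\in M}\mu_n(f)$. The *value* of the state is the infimum of these costs.

*Step 1. If every state of length $0$ has value $0$, then* (a) *holds.*

Choose infinite sets $M_1\supset M_2\supset\cdots$ and functions $f^k$ with $[f^k]_\infty=1$ and $\mu_n(f^k)\le1/k$ for $n\in M_k$. Let $M$ be infinite with every $M\setminus M_k$ finite. For $k\ge2/\varepsilon$, take
$$B=\{f^k>1/2\}\setminus\big((M\setminus M_k)\times\Omega\big).$$

*Step 2. A state of length $j$ and value $\gamma>\delta>0$ can be extended, by choosing $a_{j+1},b_{j+1}$ and shrinking $M$, to a state of length $j+1$ and value $>\delta$.*

Suppose not. Fix $\delta'>\delta$ and $\kappa>0$ with $\delta'+\kappa<\gamma$. Put $J=(b_j,\infty)$ and $M_{b_j}=M$.

For $k>b_j$ in turn, consider the extension with $a_{j+1}=b_{j+1}=k$ and the set $M_{k-1}$. It has a cover $\mathbf f^k=(f^k_1,\dots,f^k_{j+1},f^k)$ of cost $<\delta'$. We may assume that $f^k_{j+1}$ vanishes outside $(b_j,k]\times\Omega$. Choose an infinite $M_k\subset M_{k-1}$ along which $\mu_n(f^k)$ converges to the lower limit occurring in the cost.

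By diagonalization there is an infinite $M'\subset M$, with every $M'\setminus M_k$ finite, along which all the sequences $\mu_n(f^kf^{k'})$ converge. Then $f\mapsto\lim_{n\in M'}\mu_n(f^2)^{1/2}$ is a Hilbert seminorm on the span of the $f^k$. On the first $j+1$ components we use the norm of $L^2(\pi)$, where $\pi=\sum_n2^{-n}\delta_n\otimes\mu$.

In this way $(\mathbf f^k)$ becomes a bounded sequence in a Hilbert space. By Mazur's lemma there are
$$\mathbf g^k=(g^k_1,\dots,g^k_{j+1},g^k)\in co\{\mathbf f^m:m\ge k\}\quad\text{with}\quad\sum_k\|\mathbf g^{k+1}-\mathbf g^k\|<\kappa.$$
Monotonicity and concavity give
$$\sum_{l\le j}[g^k_l]_{I_l}(z)+[g^k_{j+1}]_{(b_j,k]}(z)+[g^k]_\infty(z)\ge1\qquad(z\in Z_j,\ z_{j+1}\le k),\tag{3.1.1}$$
and convexity gives
$$\sum_{l\le j}c_{I_l}(g^k_l)+c_J(g^k_{j+1})+\lim_{n\in M'}\mu_n(g^k)\le\delta'.\tag{3.1.2}$$

Put $F_l=\limsup_kg^k_l$ for $l\le j+1$, and $s=\inf_k\lim_{n\in M'}\mu_n(g^k)$. Since $g^k_l\to F_l$ $\pi$-a.e., (3.1.2) yields
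$$\sum_{l\le j}c_{I_l}(F_l)+c_J(F_{j+1})\le\delta'-s.\tag{3.1.3}$$

Next put $G^k=\max_{m\le k}g^m$. For $p\le k$ we have $G^k\le g^p+\sum_{m<k}|g^{m+1}-g^m|$. Since $G^k$ increases with $k$, the Cauchy-Schwarz inequality gives $\limsup_{n\in M'}\mu_n(G^k)\le s+\kappa$ for every $k$. So if $k(n)\to\infty$ slowly enough, the function $F(n,\omega)=G^{k(n)}(n,\omega)$ satisfies
$$\limsup_{n\in M'}\mu_n(F)\le s+\kappa,\qquad [F]_\infty\ge[g^k]_\infty\ \text{ for all }k.\tag{3.1.4}$$

Fix $z\in Z_j$ and take the upper limit in $k$ in (3.1.1). The upper limit of the middle term is at most $F_{j+1}(y_i(z))$ whenever $y_i(z)\in J\times\Omega$. Therefore
$$\sum_{l\le j}[F_l]_{I_l}(z)+[F_{j+1}]_\infty(z)+[F]_\infty(z)\ge1.$$
Thus $(F_1,\dots,F_j,\min(1,F_{j+1}+F))$ covers the original state. By (3.1.3) and (3.1.4) its cost is at most $\delta'+\kappa<\gamma$, a contradiction.

*Step 3. Passage to a compact set.*

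Assume that (a) fails. Steps 1 and 2 provide $\delta>0$ and an infinite chain of successive extensions, all of value $>\delta$. Consider the pairs $(z,(i_l)_l)$ such that
$$z_l\le a_l,\qquad i_l\le b_l,\qquad y_{i_l}(z)\in I_l\times\Omega\qquad\text{for all }l.$$
They form a compact set. Its image $D$ under $(z,(i_l))\mapsto(y_{i_l}(z))_l$ is a compact subset of $\mathcal C$. We claim that, for continuous $f_1,\dots,f_j\ge0$ on $Y$,
$$\sum_{l\le j}f_l(\eta_l)\ge1\text{ on }D\quad\Longrightarrow\quad\sum_{l\le j}c_{I_l}(f_l)\ge\delta.\tag{3.1.5}$$

Assume the left side, let $t>1$, and put $f'_l=\min(1,tf_l)$. Suppose that $(f'_1,\dots,f'_j,0,\dots,0)$ covers none of our states of length $k\ge j$. Pick $z^k\in Z_k$ at which the covering inequality fails. Since $\inf\emptyset=1$, there are indices $i^k_l$ $(l\le k)$ with
$$y_{i^k_l}(z^k)\in I_l\times\Omega,\qquad t\sum_{l\le j}f_l\big(y_{i^k_l}(z^k)\big)<1.$$
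Here $i^k_l\le b_l$, because first coordinates increase strictly. A subsequence of $(z^k,(i^k_l)_l)$ converges coordinatewise. Its limit gives a point of $D$ with $t\sum_{l\le j}f_l(\eta_l)\le1$, which is impossible.

Hence $t\sum_lc_{I_l}(f_l)>\delta$, and (3.1.5) follows as $t\to1$. In particular $D\neq\emptyset$.

*Step 4. Construction of $P$.*

For $\varphi\in C(D)$, let $p(\varphi)$ be the infimum of $\sum_{l\le j}c_{I_l}(f_l)$ over all $j$ and all continuous $f_l\ge0$ with $\sum_{l\le j}f_l(\eta_l)\ge\varphi$ on $D$. The functional $p$ is sublinear, it vanishes on nonpositive functions, and $p(1)\ge\delta$. By the Hahn-Banach and Riesz theorems there is a positive measure $m\le p$ on $D$ of mass $p(1)$.

The $l$-th marginal $m_l$ satisfies $\int f\,dm_l\le\max_{n\in I_l}\mu_n(f)$ for all continuous $f\ge0$. For $n\in I_l$, put
$$\alpha_n=\sup\Big\{\int_{\{n\}\times\Omega}g(\omega)\,dm_l:\ g\in C(\Omega),\ g\ge0,\ \int g\,d\mu\le1\Big\}.$$
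The functions $g$ can be chosen separately for each $n$, so $\sum_{n\in I_l}\alpha_n\le1$. Also $m_l\le\sum_{n\in I_l}\alpha_n\,\delta_n\otimes\mu$. Take a probability $\lambda_l$ on $I_l$ with $\lambda_l(n)\ge\alpha_n$. Then (b) holds with $P=m/m(D)$ and $C=1+1/\delta$. □

## 4. Dunford-Pettis theorem in $\mathcal L^1_{cwk(E)}(\mu)$ under law invariance

The *law* of $X$ is the image of $\mu$ on $cwk(E)$, for the $\sigma$-algebra generated by the maps $\delta^*(x^*,\cdot)$. For a set $\Lambda$ of laws, let $\mathcal H(\Lambda)$ be the family of all $X\in\mathcal L^1_{cwk(E)}(\mu)$ with law in $\Lambda$. Convexity of $\Lambda$ refers to mixtures of measures.

**Theorem 4.1.** *Suppose that $E$ is a separable Banach space and $\Lambda$ is a convex set of laws. Then $\mathcal H(\Lambda)$ is relatively weakly compact if and only if it is uniformly integrable and each of its sequences has a strictly tight subsequence.*

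*Proof.* Sufficiency follows from (F2). Assume that $\mathcal H(\Lambda)$ is relatively weakly compact. It is uniformly integrable by Lemma 2.1.

Let $(X_n)$ be a sequence in $\mathcal H(\Lambda)$. Let $\mathcal C$ consist of the sequences $((n_i,\omega_i))$ with $n_1<n_2<\cdots$ such that $(u_{n_i,k_i}(\omega_i))_i$ is a James sequence for some $(k_i)$. This set is a projection of a Borel set, and Theorem 3.1 applies to it.

*Step 1. Alternative* (b) *is impossible.*

Suppose that it holds. By the Jankov-von Neumann theorem [14], there are random integers $k_j$ on $(Y^{\mathbb N},P)$ such that $x_j=u_{N_j,k_j}(\omega_j)$ is almost surely a James sequence.

Let $P'$ be the product of the probabilities $(C\lambda_j\otimes\mu-P_j)/(C-1)$. Take two disjoint copies of $Y^{\mathbb N}$, with the measures $C^{-1}P$ and $(1-C^{-1})P'$, and put $k_j=1$ on the second copy. On this probability space $\eta_j$ has law $\lambda_j\otimes\mu$. Hence $X_{N_j}(\omega_j)$ has law $\sum_n\lambda_j(n)\,\mathrm{law}(X_n)\in\Lambda$, and $x_j$ is one of its selections.

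By Lemma 2.1 and Mazur's lemma, some sequence $\widetilde x_j\in co\{x_i:i\ge j\}$ converges in norm almost surely. This cannot happen on the first copy.

So (a) holds, with some set $M$. Fix $\varepsilon>0$ and the corresponding $B$. Then
$$(u_{n_i,k_i}(\omega_i))_i\text{ is not a James sequence if }n_1<n_2<\cdots\text{ and }\omega_i\notin B_{n_i}.\tag{4.1.1}$$

*Step 2. Each single $X\in\mathcal H(\Lambda)$ is strictly tight.*

Apply Step 1 with $X_n=X$ and $u_{n,k}=u_k$. Let $\Omega_\varepsilon$ be the set of $\omega$ lying outside $B_n$ for infinitely many $n\in M$. It has measure at least $1-\varepsilon$.

To any sequence $(\omega_i)$ in $\Omega_\varepsilon$ we can attach $n_1<n_2<\cdots$ with $\omega_i\notin B_{n_i}$. By (4.1.1) and (F4), the set $\{u_k(\omega):k\in\mathbb N,\ \omega\in\Omega_\varepsilon\}$ is relatively weakly compact. Its closed convex hull is weakly compact and contains $X(\omega)$ for all $\omega\in\Omega_\varepsilon$.

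*Step 3. The general sequence.*

By Step 2 we can enlarge each $B_n$ by a set of measure at most $\varepsilon$ so that
$$A_n=\{u_{n,k}(\omega):k\in\mathbb N,\ \omega\notin B_n\}$$
is relatively weakly compact. A James sequence in $\bigcup_{n\in M}A_n$ would have only finitely many terms in each $A_n$, so one of its subsequences would contradict (4.1.1). Hence $\Gamma=\overline{co}\bigcup_{n\in M}A_n$ is weakly compact, and $\mu(X_n\not\subset\Gamma)\le2\varepsilon$ for $n\in M$. □

Say that weak compactness in $L^1_E(\mu)$ is *law invariant* if $(v_n)$ is relatively weakly compact whenever $(u_n)$ is and each $v_n$ has the law of $u_n$. For $E=\mathbb R$ this follows from the classical Dunford-Pettis theorem.

**Corollary 4.2.** *For a separable Banach space $E$, weak compactness in $L^1_E(\mu)$ is law invariant if and only if every weakly convergent sequence in $L^1_E(\mu)$ has a strictly tight subsequence.*

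*Proof.* Uniform integrability and strict tightness depend only on the individual laws, so the condition is sufficient by (F2).

Conversely, let $(u_n)$ converge weakly, and let $\Lambda$ be the convex hull of its laws. Each member of $\Lambda$ is the law of a function $(s,\omega)\mapsto u_{N(s)}(\omega)$ on $\Omega^2$. These functions are selections of the constant multifunction $\overline{co}\{u_n\}\subset L^1_E(\mu)$, so by (F1) they form a relatively weakly compact set. By law invariance $\mathcal H(\Lambda)$ is relatively weakly compact, and Theorem 4.1 applies. □

Two examples show that the form of Theorem 4.1 cannot be improved.

**Example 4.3** (subsequences are needed). Let $E=c_0(\mathbb N^{<\mathbb N})$, and let $Q$ be the set of the vectors $\sum_{\tau\subset\sigma}e_\tau$, where $\tau$ runs over the initial segments of $\sigma\in\mathbb N^{<\mathbb N}$. In the weak topology $Q$ is closed, countable, metrizable and without isolated points. Hence it is homeomorphic to $\mathbb Q$.

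By Preiss [17], some narrowly compact set $\Lambda_0$ of probabilities on $Q$ is not uniformly tight. The set $\Lambda$ of barycenters of probabilities on $\Lambda_0$ is convex and narrowly compact. Narrowly convergent sequences on $Q$ are uniformly tight, by Le Cam's theorem [5, §8.6]. So $\mathcal H(\Lambda)$ is relatively weakly compact, but it is not strictly tight.

**Example 4.4** (convexity is needed). Let $T_n$ be the set of graphs on $\{1,\dots,n-1\}$, the sets $T_n$ being regarded as disjoint. Let $K$ be the family of sets $\{t_n:n\in F\}$, with $F\subset\mathbb N$ and $t_n\in T_n$, such that $F\cap[1,n)$ is a clique of $t_n$ for each $n\in F$. This family is compact and closed under subsets. Put $E=C(K)$ and $e_t(A)=1_A(t)$. Let $\Lambda$ consist of the laws of $e_{t_n}$, $n\in\mathbb N$, with $t_n$ uniform on $T_n$.

Let $|F|=k$. If $\|\sum_{n\in F}e_{t_n}\|>r$, then some $t_n$ with $n\in F$ has a clique of size $r$ inside $F$. Whatever the dependence between the $t_n$, this has probability at most $k^{r+1}2^{-r(r-1)/2}$. Taking $r=\lceil\sqrt k\,\rceil$, we see that means over $k$ distinct indices tend to $0$ in $L^1_E$ as $k\to\infty$, uniformly in the indices. Hence $(e_{t_n})$ is weakly null. Since each single law has finite support, $\mathcal H(\Lambda)$ is relatively weakly compact.

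Suppose that $\Gamma$ is weakly compact and that $S_n=\{t\in T_n:e_t\in\Gamma\}$ has probability at least $1/2$ for all $n$ in an infinite set $M$. Regard $S_n$ as an event for the random graph on $\mathbb N$ with edge probability $1/2$. We may assume that $1_{S_n}\to g$ weakly in $L^2$ along $M$.

Let $C_F$ be the event that the finite set $F$ is a clique, and suppose that $\int_{C_F}g>0$, as is the case for $F=\emptyset$. For large $n\in M$ we then have $S_n\cap C_F\ne\emptyset$. We also have $\int_{C_{F\cup\{n\}}}g>0$, since this integral tends to $2^{-|F|}\int_{C_F}g$. Induction produces an infinite member of $K$ inside $\bigcup S_n$. The corresponding vectors $e_t$ form an $\ell^1$-sequence in $\Gamma$, which is absurd. So $(e_{t_n})$ has no strictly tight subsequence.

## 5. Tightness and Borel criteria in $L^1_E(\mu)$ and $\mathcal L^1_{cwk(E)}(\mu)$

Consider the following property of $E$.

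**(T)** *Every weakly convergent sequence in $\mathcal L^1_{cwk(E)}(\mu)$ has a $cwk(E)$-tight subsequence.*

By (F2) and Lemma 2.1, (T) says that a family is relatively weakly compact exactly when it is uniformly integrable and each of its sequences has a $cwk(E)$-tight subsequence.

Property (T) implies that $E$ is weakly sequentially complete. Indeed, let $(x_n)$ be weakly Cauchy and let $(r_n)$ be the Rademacher functions. For each $h$, the sequence $\langle h,x_n\rangle$ converges in $L^1_{\mathbb R}(\mu)$, so $(r_nx_n)$ is weakly null. If it has a tight subsequence, then infinitely many of the vectors $\pm x_n$ lie in one weakly compact set, and $(x_n)$ converges weakly.

We need a lemma which is known in substance (compare [6, 21]).

**Lemma 5.1.** *Suppose that $E$ is weakly sequentially complete and $W\subset L^1_E(\mu)$ is relatively weakly compact. Then so is*
$$\mathrm{sol}(W)=\{\varphi u:u\in W,\ \varphi\in L^\infty_{\mathbb R}(\mu),\ |\varphi|\le1\}.$$

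*Proof.* Otherwise, by (F4) and (F5), this set contains an $\ell^1$-sequence $(\varphi_nu_n)$, with some constant $\theta$. The contraction principle, applied at each $\omega$, gives
$$\int_0^1\Big\|\sum a_nr_n(s)u_n\Big\|_1ds\ \ge\ \int_0^1\Big\|\sum a_nr_n(s)\varphi_nu_n\Big\|_1ds\ \ge\ \theta\sum|a_n|.$$
But the functions $s\mapsto r_n(s)u_n$ are selections of $\overline{co}(W\cup-W)$. This contradicts (F1). □

Let $\mathcal T$ be the set of nonempty finite strictly increasing sequences in $\mathbb N$. Write $\sigma|p$ for the initial segment of length $p$. A sequence $(\sigma_i)$ in $\mathcal T$ is a *fan* if there are $\tau\in\mathcal T\cup\{\emptyset\}$ and distinct integers $m_i$ such that $\sigma_i$ begins with $\tau$ followed by $m_i$.

**Theorem 5.2.** *Suppose that $E$ is separable and weakly sequentially complete, and that* (T) *fails. Then there is a uniformly bounded family $(v_\sigma)_{\sigma\in\mathcal T}$ in $L^1_E(\mu)$ such that:*

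(i) *for every infinite strictly increasing sequence $\beta$, $(v_{\beta|p})_p$ is an $\ell^1$-sequence;*

(ii) *for every fan $(\sigma_i)$, the sequence $(v_{\sigma_i})$ is weakly null.*

*Consequently $\mathcal W(L^1_E(\mu))$ is complete coanalytic.*

*Proof.* Let $(X_n)$ converge weakly and have no $cwk(E)$-tight subsequence. By Lemmas 2.1 and 5.1, the set
$$W'=\overline{co}\ \mathrm{sol}\Big(\bigcup_n\mathcal S^1_{X_n}\Big)$$
is weakly compact in $L^1_E(\mu)$.

*Step 1. A random $\ell^1$-sequence of selections.*

Let $\mathcal C$ consist of the sequences $((n_i,\omega))_i$, with $n_1<n_2<\cdots$ and a common second coordinate $\omega$, such that $(u_{n_i,k_i}(\omega))_i$ is an $\ell^1$-sequence for some $(k_i)$. Theorem 3.1 applies to $\mathcal C$.

Suppose that (a) holds. Given $\varepsilon$, take the corresponding $B$, and take $R_0$ with $\sup_n\mu(|X_n|>R_0)\le\varepsilon$. For each $\omega$, consider the bounded set
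$$\{0\}\cup\{u_{n,k}(\omega):n\in M,\ k\in\mathbb N,\ \omega\notin B_n,\ |X_n|(\omega)\le R_0\}.$$
An $\ell^1$-sequence in this set would have finitely many terms in each $X_n(\omega)$. It would therefore yield a member of $\mathcal C$ with no term in $B$. So by (F4) the closed convex hull $\Gamma(\omega)$ of the set is weakly compact. The multifunction $\Gamma$ is measurable, and $\mu(X_n\not\subset\Gamma)\le2\varepsilon$ for $n\in M$. Thus $(X_n)_{n\in M}$ is $cwk(E)$-tight, contrary to our choice.

Hence (b) holds. By measurable selection we obtain random variables $\omega\in\Omega$ and $\xi_j=(N_j,k_j)\in\mathbb N^2$ such that $(u_{\xi_j}(\omega))_j$ is almost surely an $\ell^1$-sequence. Conditioning on an event of positive probability only increases $C$. So we may assume that, for constants $R,\theta>0$, almost surely
$$\|u_{\xi_j}(\omega)\|\le R,\qquad\Big\|\sum_ja_ju_{\xi_j}(\omega)\Big\|\ge\theta\sum_j|a_j|.\tag{5.2.1}$$
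The law of $\omega$ is $g\mu$ for some $g\le C$. Let $P_\omega$ be the conditional law of $(\xi_j)_j$ given $\omega$. For $\mu$-almost all $\omega$,
$$g(\omega)\,P_\omega(N_j=n)\le C\lambda_j(n)\qquad(j,n\in\mathbb N).\tag{5.2.2}$$

*Step 2. Branching.*

Let $(U_\sigma)$ be uniform variables on $[0,1]$ and $(r_\sigma)$ symmetric signs, all independent of each other and of $\omega$. We define $\xi_\sigma\in\mathbb N^2$ by induction on the length of $\sigma=(j_1,\dots,j_p)$. Suppose that the variables $\xi_{\sigma|1},\dots,\xi_{\sigma|p-1}$ have taken the values $t_1,\dots,t_{p-1}$. Use $U_\sigma$ to draw $\xi_\sigma$ from
$$P_\omega\big(\xi_{j_p}\in\cdot\ \big|\ \xi_{j_1}=t_1,\dots,\xi_{j_{p-1}}=t_{p-1}\big).$$
By induction,
$$(\omega,\xi_{\sigma|1},\dots,\xi_{\sigma|p})\quad\text{has the law of}\quad(\omega,\xi_{j_1},\dots,\xi_{j_p}).\tag{5.2.3}$$
Put $v_\sigma=r_\sigma u_{\xi_\sigma}(\omega)$. By (5.2.1) and (5.2.3), we have $\|v_\sigma\|\le R$ almost surely, and (i) holds.

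*Step 3. Conditional laws along a fan.*

Let $(\sigma_i)$ be a fan with $\tau=(j_1,\dots,j_p)$, $p\ge0$. Let $j(i)$ be the last entry of $\sigma_i$. For $t\in(\mathbb N^2)^p$ and $c\ge1$, put
$$\rho(\omega)=g(\omega)P_\omega\big((\xi_{j_1},\dots,\xi_{j_p})=t\big),\qquad\Omega_0=\{\rho\ge C/c\},$$
$$A=\{(\xi_{\tau|1},\dots,\xi_{\tau|p})=t,\ \omega\in\Omega_0\}.$$
For $c$ large, finitely many of these events, with distinct $t$, have total probability as close to one as we wish. The $v_\sigma$ are uniformly bounded. So by (F3), the sequence $(v_{\sigma_i})$ is relatively weakly compact as soon as each sequence $(1_Av_{\sigma_i})_i$ is.

Fix $t$ and $c$. Beyond $\tau$, the variables $\xi_{\sigma_i}$ use pairwise disjoint families of the $U_\sigma$. Hence they are independent conditionally on $A$ and $\omega$. By (5.2.3), their conditional laws are
$$q_i^\omega=P_\omega\big(\xi_{j(i)}\in\cdot\ \big|\ (\xi_{j_1},\dots,\xi_{j_p})=t\big).$$
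By (5.2.2), for almost all $\omega\in\Omega_0$,
$$q_i^\omega(\{n\}\times\mathbb N)\le c\,\lambda_{j(i)}(n)\qquad(i,n\in\mathbb N).\tag{5.2.4}$$

*Step 4. Proof of* (ii).

We realize these conditional laws in a second way, by rejection sampling. Let $(S,Q)$ be a standard probability space carrying the following independent variables: integers $N_{i,l}$ of law $\lambda_{j(i)}$, uniform variables $V_{i,l}$ and $V_i$, and symmetric signs $r_i$. For $(s,\omega)\in S\times\Omega_0$, let $L_i(s,\omega)$ be the first $l$ such that
$$c\,V_{i,l}\,\lambda_{j(i)}(N_{i,l})<q_i^\omega(\{N_{i,l}\}\times\mathbb N).$$
By (5.2.4), for fixed $\omega$ each trial succeeds with probability $1/c$, and the law of $N_{i,L_i}$ is the first marginal of $q_i^\omega$. Use $V_i$ to complete $N_{i,L_i}$ to a pair $\zeta_i$ of law $q_i^\omega$. For fixed $\omega$ the $\zeta_i$ are independent. Put
$$w_i(s,\omega)=1_{\Omega_0}(\omega)\,\rho(\omega)\,r_i(s)\,u_{\zeta_i(s,\omega)}(\omega).$$
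By Step 3, for all finitely supported $(a_i)$,
$$\Big\|\sum a_i1_Av_{\sigma_i}\Big\|_1=\Big\|\sum a_iw_i\Big\|_{L^1_E(Q\otimes\mu)}.$$
It therefore suffices to show that $(w_i)$ is relatively weakly compact.

The integer $N_{i,l}(s)$ does not depend on $\omega$. So for fixed $s$, the function $\omega\mapsto1_{\{L_i=l\}}w_i(s,\omega)$ is a selection of the single multifunction $X_{N_{i,l}(s)}$, multiplied by a scalar function bounded by $C$. It thus belongs to $CW'$.

Consequently $1_{\{L_i\le l\}}w_i$, viewed as a function of $s$, is a selection of the constant multifunction $lCW'$. By (F1), the sequence $(1_{\{L_i\le l\}}w_i)_i$ is relatively weakly compact for each $l$. Moreover
$$\|1_{\{L_i>l\}}w_i\|_1\le CR\,(1-1/c)^l.$$
By (F3), the sequence $(w_i)$ is relatively weakly compact, and hence so is $(v_{\sigma_i})$.

For each $x^*\in E^*$, the signs make $(\langle x^*,v_{\sigma_i}\rangle)_i$ a bounded orthogonal sequence in $L^2$. So $0$ is the only weak cluster point of $(v_{\sigma_i})$. This proves (ii).

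*Step 5. Complexity.*

Let $\mathcal R\subset\mathcal T$ be closed under nonempty initial segments. If $\mathcal R$ has an infinite branch, then by (i) the set $\{v_\sigma:\sigma\in\mathcal R\}$ is not relatively weakly compact.

Suppose that $\mathcal R$ has no infinite branch, and take a sequence of distinct elements of $\mathcal R$. Among the $\tau\in\mathcal R\cup\{\emptyset\}$ that are extended by infinitely many terms, there is a maximal one. Each of its immediate successors is extended by only finitely many terms, so some subsequence is a fan. By (ii), the set $\{v_\sigma:\sigma\in\mathcal R\}$ is relatively weakly compact.

After enumerating $\mathcal T$, the map $\mathcal R\mapsto(1_{\mathcal R}(\sigma)v_\sigma)_\sigma$ is therefore a continuous reduction of the set of well-founded trees to $\mathcal W(L^1_E(\mu))$. The former set is complete coanalytic [14, §27.A, §32.B]. □

**Corollary 5.3.** *Suppose that $E$ is separable and $\mathcal W(L^1_E(\mu))$ is Borel. Then* (T) *holds if and only if $E$ is weakly sequentially complete.*

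## 6. Applications: Fatou lemma and strong weak compact generation

A Banach space $E$ is SWCG if there is an absolutely convex weakly compact set $K$ with the following property: for every weakly compact $L$ and every $\varepsilon>0$, we have $L\subset mK+\varepsilon\overline B_E$ for some $m$. Such spaces are weakly sequentially complete. They include reflexive spaces, $L^1[0,1]$ and separable Schur spaces [20].

**Lemma 6.1.** *Suppose that $E$ is SWCG, not necessarily separable, with $K$ as above. Let $(u_n)$ be relatively weakly compact in $L^1_E(\mu)$, and assume that $\mu(d(u_n,nK)>\varepsilon)>\varepsilon$ for some $\varepsilon>0$ and all $n$. Then some weakly convergent sequence $(w_n)$ in $L^1_E(\mu)$ satisfies $w\text{-}ls\,w_n(\omega)=\emptyset$ a.e.*

*Proof.* Choose $R$ so that each set $A_n=\{d(u_n,nK)>\varepsilon,\ \|u_n\|\le R\}$ has measure at least $\varepsilon/2$. On $\Omega^{\mathbb N}$, let $L_n$ be the first $l$ with $\omega_l\in A_n$, and put
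$$w_n=u_n(\omega_{L_n})=\sum_l1_{\{L_n=l\}}u_n(\omega_l).$$
All these functions take their values in one separable closed subspace. By Lemma 5.1, for each $l$ the $l$-th summands form a relatively weakly compact sequence. The remainder after $l$ summands has norm at most $R(1-\varepsilon/2)^l$. By (F3), a subsequence of $(w_n)$ converges weakly.

Almost surely $d(w_n,nK)>\varepsilon$ for all $n$. So no weakly compact subset of $E$ contains infinitely many of the values $w_n$. □

**Theorem 6.2.** *Suppose that $E$ is a separable SWCG space. Then the following are equivalent:*

(a) *$L^1_E(\mu)$ is SWCG.*

(b) *$L^1_E(\mu)$ embeds isomorphically into an SWCG space.*

(c) *$\mathcal W(L^1_E(\mu))$ is Borel.*

(d) *$E$ has property* (T).

(e) *Whenever $X_n\to X$ weakly in $\mathcal L^1_{cwk(E)}(\mu)$, we have $X(\omega)\subset\overline{co}\,[w\text{-}ls\,X_n(\omega)]$ a.e.*

(f) *No weakly convergent sequence in $L^1_E(\mu)$ satisfies $w\text{-}ls\,u_n(\omega)=\emptyset$ a.e.*

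(g) *A family in $\mathcal L^1_{cwk(E)}(\mu)$ is relatively weakly compact if and only if it is uniformly integrable and strictly tight.*

(h) *Weak compactness in $L^1_E(\mu)$ is law invariant.*

*If these conditions fail, then $\mathcal W(L^1_E(\mu))$ is complete coanalytic.*

*Proof.* The implications (a)⇒(b) and (e)⇒(f) are trivial.

(b)⇒(c). Let $G$ strongly generate the larger space. By (F3), a sequence $(u_n)$ is relatively weakly compact if and only if $\inf_m\sup_nd(u_n,mG)=0$. This is a Borel condition.

(c)⇒(d) and the last assertion follow from Theorem 5.2. The implication (d)⇒(e) follows from (F2).

(f)⇒(g). One direction of (g) is (F2). Let $\mathcal H$ be relatively weakly compact, hence uniformly integrable. We claim that for each $\varepsilon>0$ there is $m(\varepsilon)$ with
$$\sup_{X\in\mathcal H}\mu\big(X\not\subset m(\varepsilon)K+\varepsilon\overline B_E\big)\le\varepsilon.\tag{6.2.1}$$
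Otherwise, by Lemma 2.1, suitable selections of members of $\mathcal H$ would satisfy the hypothesis of Lemma 6.1, and (f) would fail. Now put
$$\Gamma=\bigcap_{p\ge1}\big(m(2^{-p}\varepsilon)K+2^{-p}\varepsilon\overline B_E\big).$$
This set is convex and closed, and it is weakly compact by (F3). By (6.2.1), $\mu(X\not\subset\Gamma)\le\varepsilon$ for all $X\in\mathcal H$.

(g)⇒(a). This is contained in [18], and we recall the argument. Let $W\subset L^1_E(\mu)$ be weakly compact and let $\varepsilon>0$. By (g) there is a weakly compact $\Gamma$ with $\int_{\{u\notin\Gamma\}}\|u\|\,d\mu\le\varepsilon$ for all $u\in W$. Choose $m$ with $\Gamma\subset mK+\varepsilon\overline B_E$. Then
$$d(u,m\mathcal S^1_K)=\int d(u,mK)\,d\mu\le2\varepsilon\qquad(u\in W).$$
So the weakly compact set $\mathcal S^1_K$ strongly generates $L^1_E(\mu)$.

Finally, (g)⇒(h) is clear, and (h)⇒(f) follows from Corollary 4.2 and (F2). □

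The equivalence between (a) and Diestel's condition does not require separability.

**Corollary 6.3.** *For an arbitrary Banach space $E$, the space $L^1_E(\mu)$ is SWCG if and only if $E$ is SWCG and every weakly compact subset of $L^1_E(\mu)$ is strictly tight.*

*Proof.* Sufficiency is proved as in (g)⇒(a), since $\mathcal S^1_K$ is weakly compact for any $E$ [9].

Assume that $L^1_E(\mu)$ is SWCG. Then so is its complemented subspace $E$. Suppose that some weakly compact subset of $L^1_E(\mu)$ is not strictly tight. As in (f)⇒(g), Lemma 6.1 gives a weakly convergent sequence $(w_n)$ with $w\text{-}ls\,w_n=\emptyset$ a.e. It takes its values in a separable closed subspace $E_0$, which is weakly sequentially complete.

By (F2), the space $E_0$ fails (T). By Theorem 5.2, the set $\mathcal W(L^1_{E_0}(\mu))$ is not Borel. But $L^1_{E_0}(\mu)$ is a subspace of an SWCG space, so this contradicts the argument for (b)⇒(c). □

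**Comments.** (1) Both cases of Theorem 6.2 occur among Schur spaces. The space $\ell^1$ satisfies (a), while the separable Schur space of [19] fails (g). In the latter space weak compactness is just norm compactness, and yet weak compactness in $L^1_E(\mu)$ is complete coanalytic. Theorem 6.2 gives the same conclusion for the space of [16], and for every separable counterexample to the question of Schlüchtermann and Wheeler.

(2) For a general weakly sequentially complete space, we do not claim that the two alternatives in (B) exclude each other. We also do not know whether, when $\mathcal W(L^1_E(\mu))$ is Borel, the whole sequence in (T) must be $cwk(E)$-tight. For separable SWCG spaces both statements hold, by Theorem 6.2.
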